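# The oracle property in robust regression for longitudinal data with contaminated cells: a sharp condition for bounded covariates

Claude

*Autonomous unpublished manuscript*

**AMS subject classification:** 62J07, 62F35

**Keywords:** Cellwise contamination; Longitudinal data; Oracle property; Penalized estimating equation; Variable selection

## Abstract

Fan, Qin and Zhu proved the oracle property of a penalized robust estimating equation for a fixed number of covariates and uncontaminated longitudinal data. We allow $d\gg n$ covariates, $s$ of them active, and an adversary who rewrites each variable for $k$ of the $n$ subjects. Every subject may then be contaminated. We assume bounded cluster sizes, a well-conditioned sub-Gaussian design, a fixed working correlation and $s\log d=o(n)$.

Put $\tau=1+\sum_l\min(1,|\beta_{0l}|)$. For bounded covariates, $s=o(\sqrt n)$ and signals of larger order than $\sqrt{\log d/n}$, we show that the oracle property holds for individual coefficients if $k\tau=o(\sqrt n)$. If this condition fails, no estimator has the property in a locally uniform sense. When $ks/n$ is small, we also determine the signal strength needed for exact selection, up to constants and an additive term $s/n$. The solution can be computed in polynomial time. For Gaussian covariates, the contamination terms in our upper and lower bounds differ by a factor $\log(nd)$.

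## 1. Introduction

Estimating equations [13] allow regression analysis of repeated measurements without a likelihood. With a folded concave penalty [7, 11, 18] they also select variables. Fan, Qin and Zhu [6] combined such penalties with Huber's score, leverage weights and a working correlation matrix. For fixed $d$, they showed that a $\sqrt n$-consistent solution exists, that consistent solutions of this order are sparse, and that the nonzero estimates are asymptotically normal.

Later work has raised the dimension. Wang, Zhou and Qu [17] allow $d$ of order $n$ and $s^3=o(n)$ for a nonrobust equation. Fu, Li and Wang [8] treat a robust equation with $d^3=o(n)$. Loh [14] and Pan, Sun and Zhou [15] obtain oracle results for robust losses with $d\gg n$ and independent observations. Gauss and Nagler [9] give a general theory for high-dimensional penalized equations. None of these theorems allows an adversary to alter the data.

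When there are many covariates, a few faulty values in each can affect every subject. This is the cellwise contamination of Alqallaf et al. [1]. Two papers on its adversarial form are closest to ours.

- Chen, Caramanis and Mannor [2] recover the support for designs with independent entries, tolerating $k$ up to order $n/(\sqrt s\log d)$. Their signal requirement grows with $\|\beta_0\|$, and their estimator has no oracle property.
- Diakonikolas et al. [4] determine the optimal $\ell_2$ error for standard Gaussian covariates and unlimited samples. Their lower bounds are informative when $k\gtrsim\log d$.

Both use knowledge of the design covariance. To our knowledge, no earlier work determines when the oracle property survives this contamination.

In this paper, we answer that question for a design of unknown covariance. We extend the three conclusions of [6] to $d\gg n$ and contaminated cells, after Winsorizing the covariates. The cost of contamination is governed by the capped $\ell_1$ norm $\tau$, and a lower bound, valid for every $k\ge1$, shows that this cost is unavoidable. For example, take bounded covariates and nonzero coefficients bounded away from zero. Then the oracle property requires $ks=o(\sqrt n)$, so a single contaminated cell per variable destroys it once $s$ is of order $\sqrt n$.

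Section 2 states the main results, Section 3 gives an algorithm, and Section 4 concludes. Proofs are in the Appendix.

## 2. Main results

### 2.1. Penalized robust estimating equation

The clean data follow the model
$$Y_i=X_i\beta_0+\epsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
where $X_i=(x_{ijl})$ is an $m_i\times d$ matrix. Let $S$ be the support of $\beta_0$, let $s\ge\max(1,|S|)$, and put $\beta_{\min}=\min_{l\in S}|\beta_{0l}|$. The estimating function of [6] is
$$U(\beta)=\sum_{i=1}^nZ_i^T\psi(Y_i-X_i\beta),\qquad Z_i=W_iV_i^{-T}X_i.\tag{2.2}$$
Here $\psi(x)=\min\{c,\max(-c,x)\}$ acts entrywise, and the error scale is absorbed in the fixed constant $c$. The working matrix $V_i$ is nonrandom. The diagonal weight matrix $W_i$ is a function of $X_i$ with entries in $[0,1]$.

A *cell* is the vector of values of one variable for one subject. A *$k$-cell contamination* chooses sets $O_0,O_1,\dots,O_d\subset\{1,\dots,n\}$, each of size at most $k$. It replaces the $l$th column of $X_i$ for $i\in O_l$, and it replaces $Y_i$ and $W_i$ for $i\in O_0$. The sets and the new values may depend on all the clean data. The new weights remain in $[0,1]$.

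Weights computed from $p$ covariates fit this description with $(p+1)k$ in place of $k$. Weights computed from all covariates are unsafe when $d\ge n$, because the adversary can then alter every one of them. The choice $W_i=I$ is allowed.

We Winsorize each observed covariate value to $[-K,K]$, where $K\ge1$ may depend on $n$. Denote the resulting data by $\tilde X_i,\tilde Y_i,\tilde W_i$, and the corresponding versions of $Z_i,U$ by $\tilde Z_i,\tilde U$. With $q_\lambda$ the derivative of the penalty, we call $\beta$ a *solution* if, for every $l$,
$$\tilde U_l(\beta)=nq_\lambda(|\beta_l|)\operatorname{sgn}(\beta_l)\ \text{ when }\beta_l\ne0,\qquad|\tilde U_l(\beta)|\le nq_\lambda(0)\ \text{ when }\beta_l=0.\tag{2.3}$$
This is the exact, finite-sample form of the zero crossing used in [6, 11].

### 2.2. Asymptotic properties

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|A\|_\infty$ for the largest absolute row sum of a matrix. Let $\Gamma_i=\operatorname{diag}\{P(|\epsilon_{ij}|\le c\mid X_i)\}$ and
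$$D=\frac1n\sum_iE(Z_i^T\Gamma_iX_i),\qquad B=\frac1n\operatorname{Cov}\,U(\beta_0),\qquad p_n=P\Big(\max_{i,j,l}|x_{ijl}|>K\Big).$$
Choose any $L\ge\log(3d)$, and define
$$\tau(\beta)=1+\sum_l\min(1,|\beta_l|),\qquad\tau=\tau(\beta_0),\qquad\rho=\sqrt{\frac Ln}+\frac sn+\frac{K^2k\tau}{n}.$$
In the following conditions, $m$, $M\ge1$, $\kappa>0$ and $a>0$ are fixed.

- **(C.1)** The pairs $(X_i,\epsilon_i)$ are independent, $m_i\le m$, and $\|V_i^{-1}\|\le M$.
- **(C.2)** $E\exp(\|X_iu\|^2/M^2)\le2$ for every $i$ and every unit vector $u$.
- **(C.3)** Given $X_i$, each $\epsilon_{ij}$ has a density bounded by $M$, and $E\{\psi(\epsilon_{ij})\mid X_i\}=0$.
- **(C.4)** $u^TDu\ge\kappa\|u\|^2$ for all $u$, $\|D_{SS}^{-1}\|_\infty\le M$, and $\|D_{S^cS}\|_\infty\le M$.
- **(C.5)** $q_\lambda$ is continuous and nonnegative on $[0,\infty)$, is at least $\lambda/2$ on $[0,\lambda/2]$, and vanishes on $[a\lambda,\infty)$.
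- **(C.6)** $sL+K^2ks\le c_0n$, where $c_0$ is a small constant.

**Remark.** The errors need no moments, and their dependence within a subject is arbitrary. The matrix $D$ need not be symmetric, so $U$ need not be a gradient. Condition (C.4) is not an irrepresentable condition, since $M$ may be large. SCAD, Hard and MCP satisfy (C.5). For bounded covariates, a constant $K$ gives $p_n=0$. In general, (C.2) gives $p_n\to0$ with $K$ of order $\sqrt{\log(nd)}$.

Constants below depend only on $m,c,M,\kappa$ and on any other parameter fixed in the statement. They do not depend on $n,d,s,k,K,L$ or $\beta_0$.

Put $\|u\|_*=\|u\|+\|u\|_1/\sqrt s$. The first lemma shows that contamination leaves the estimating function nearly linear on a neighborhood of fixed radius.

**Lemma 1.** *Assume (C.1)–(C.3) and fix $\delta>0$. There is $r_\delta>0$ such that, if (C.6) holds with $c_0$ small enough, then with probability at least $1-Ce^{-L}-p_n$,*
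$$\big|v^T[n^{-1}\{\tilde U(\beta)-\tilde U(\beta')\}+D(\beta-\beta')]\big|\le\delta\|v\|_*\|\beta-\beta'\|_*$$
*for every $k$-cell contamination, every $v$, and all $\beta,\beta'$ within $\|\cdot\|_*$-distance $r_\delta$ of $\beta_0$.*

**Theorem 1.** *Fix an integer $N\ge1$. There are constants $c_0,r_0,C,C_1>0$ with the following property. Assume (C.1)–(C.6) and*
$$C_1\rho\le\lambda\le\beta_{\min}/(a+1).\tag{2.4}$$
*With probability at least $1-Ce^{-L}-p_n$, statements (a) and (b) hold for every $k$-cell contamination.*

*(a) There is a solution $\hat\beta$ with support exactly $S$ and $\|\hat\beta-\beta_0\|_\infty\le C\rho$.*

*(b) Let $\beta$ be a solution with at most $Ns$ nonzero entries and $\|\beta-\beta_0\|\le r_0$. If $\|\beta-\beta_0\|_\infty\le\lambda/2$, then $\beta=\hat\beta$. The last restriction is unnecessary if $q_\lambda(t)+\kappa t/2$ is nondecreasing.*

*(c) Let $n\to\infty$, $L\to\infty$ and $p_n\to0$, along any sequence of contaminations. If $K^2k\tau=O(\sqrt n)$, then $\|\hat\beta-\beta_0\|=O_p(\sqrt{s/n})$. Suppose that $B_{SS}\succeq\kappa I$, that $v=v_n$ is a nonrandom unit vector supported on $S$, and that*
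$$s=o(\sqrt n),\qquad K^2k\tau\|v\|_1=o(\sqrt n).$$
*Then, with $\varsigma^2=v_S^TD_{SS}^{-1}B_{SS}D_{SS}^{-T}v_S$,*
$$\sqrt n\,v^T(\hat\beta-\beta_0)/\varsigma\to N(0,1)\quad\text{in distribution}.$$

The limit in (c) is that of an oracle who knows both $S$ and the clean data. For $k=0$ and fixed $d$ and $\beta_0$, take $N=d$ and let $L$ grow slowly. Then (2.4) holds under the tuning rule $\lambda\to0$, $\sqrt n\lambda\to\infty$ of [6].

### 2.3. Sharpness

For the lower bound, let the subjects be identically distributed with $m_i=m$. Let $X_i$ have density $F$, and let $\epsilon_i$ be independent of $X_i$ with density $\varphi$. Write $x_l$ for the $l$th column of a matrix $x$, and $\nabla_l$ for the gradient with respect to that column.

- **(C.7)** $F$ and $\varphi$ are twice continuously differentiable. For all $l'\ne l$,
$$\int\|x_l\|^2\Big\{F+\frac{\|\nabla_{l'}F\|^2}F+\|\nabla_{l'}^2F\|\Big\}\le M,\qquad\int\Big\{\frac{\|\nabla\varphi\|^2}\varphi+\|\nabla^2\varphi\|\Big\}\le M.$$

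Gaussian laws with eigenvalues bounded above and below satisfy (C.7). So does the bounded design (2.5) below.

**Theorem 2.** *Assume (C.7). There is $c_1\in(0,1/8]$, depending only on $M$, with the following property. Let $k\ge1$, let $\beta$ have at most $s$ nonzero entries, let $l$ be any index, and let*
$$0<b\le c_1\tau(\beta)\min(k/n,\,1/s).$$
*Then there are a vector $\alpha$ with $\alpha_l=0$ and $\|\alpha\|_1\le2sb/\tau(\beta)$, and a randomized $k$-cell contamination, such that the following two samples are within total variation distance $sb/\tau(\beta)$:*

1. *the contaminated sample from the model with design $X\sim F$ and coefficient $\beta$;*
2. *the clean sample from the model with design $X(I-e_l\alpha^T)$, coefficient $\beta+be_l$, and the same error law.*

Let $\mathcal P$ be the class of models satisfying (C.1)–(C.4) and $B_{SS}\succeq\kappa I$, with $m_i=m$, $|x_{ijl}|\le K=1$, $W_i=I$, and $V_i=V$ a fixed correlation matrix. Consider the *reference model*, which has $N(0,\Omega)$ errors for a fixed positive definite $\Omega$, and independent covariate entries with density
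$$f(x)=\tfrac83\cos^4(\pi x)\,I(|x|\le1/2).\tag{2.5}$$
We take $M$ large and $\kappa$ small enough that $\mathcal P$ contains this model and its perturbations in Theorem 2 with $\|\alpha\|_1\le1/4$. The Appendix checks that this is possible.

**Corollary.** *Let $k\ge1$. There are constants $C_2,c_2>0$ for which the following hold.*

*(i) Let $L\to\infty$ and $sL=o(n)$. Let $\beta_n$ have exactly $s$ nonzero entries, all of modulus at least $C_2\sqrt{L/n}$. Suppose that $s=o(\sqrt n)$, or that these entries are bounded away from zero. Fix $l=l_n$ in the support. Consider all sequences of models in $\mathcal P$ whose coefficient $\beta_0$ has the support of $\beta_n$ and satisfies $\|\beta_0-\beta_n\|_1\le n^{-1/2}$, under all $k$-cell contaminations.*

- *If $k\tau(\beta_n)=o(\sqrt n)$, one estimator is selection consistent and satisfies the limit in Theorem 1(c) for $v=e_l$, along all these sequences.*
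- *Otherwise no estimator $\check\beta$ satisfies $\sqrt n(\check\beta_l-\beta_{0l})/\varsigma_n\to N(0,1)$ along all of them, for any bounded, model-dependent constants $\varsigma_n>0$.*

*(ii) Assume (C.6) and $d\ge\max(4,s)$, and let $2\le T\le s+1$ be an integer. Consider the models in $\mathcal P$ with $|S|\le s$, $\tau\le T$ and $\beta_{\min}\ge b$, under all $k$-cell contaminations.*

- *If $b\ge C_2(\sqrt{L/n}+s/n+kT/n)$, then $S$ can be recovered with error probability at most $Ce^{-L}$.*
- *If $b\le c_2(\sqrt{\log d/n}+kT/n)$, every selector has worst-case error probability at least $1/4$.*

With $L$ of order $\log d$, the bounds in (ii) match whenever $s\lesssim\sqrt{n\log d}+kT$. They do not conflict with [2], because $\mathcal P$ contains correlated designs.

## 3. Implementation

We start from a convex pilot estimator and then use a thresholded iteration in the style of iterative hard thresholding [10]. The algorithm uses the upper bound $s$ on the sparsity. Assume $a\ge4/\kappa$, which can be arranged by enlarging $a$ in (C.5) and (2.4). Set $\gamma=\kappa/M^6$ and take $N\ge1+(16/\gamma\kappa)^2$.

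Let $\Psi$ be Huber's loss, so that $\Psi'=\psi$. For a constant $\lambda_*>0$, compute
$$\beta^\dagger\in\arg\min_\beta\ \frac1n\sum_{i,j}\Psi(\tilde y_{ij}-\tilde x_{ij}^T\beta)+\frac{\lambda_*}{\sqrt s}\|\beta\|_1.\tag{3.1}$$
Let $H$ retain the $Ns$ entries of largest modulus. Let $\Theta$ act entrywise, with $\Theta(z)=z$ for $|z|\ge a\lambda$, and $\Theta(z)=\operatorname{sgn}(z)(|z|-\gamma\lambda)_+/(1-\gamma/a)$ otherwise. Iterate
$$\beta^{(0)}=H(\beta^\dagger),\qquad\beta^{(t+1)}=H\,\Theta\{\beta^{(t)}+\gamma\tilde U(\beta^{(t)})/n\}.\tag{3.2}$$

**Theorem 3.** *Under the conditions of Theorem 1, there is a constant $\lambda_*$ such that, with probability at least $1-Ce^{-L}-p_n$ and for every $k$-cell contamination,*
$$\|\beta^{(t)}-\hat\beta\|\le r_0(1-\gamma\kappa/16)^t\qquad(t\ge0).$$
*On the same event, $\beta^{(t)}$ has support exactly $S$ for all $t\ge C\log n$.*

Each step costs $O(nmd)$ operations. After a sufficiently large multiple of $\log n$ steps, the iterate shares the properties in Theorem 1(c).

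## 4. Conclusion

The penalized robust equation of [6] keeps its oracle property in high dimension under cellwise contamination. For bounded covariates, and in the range of the Corollary, it does so under the weakest possible condition on the amount of contamination.

The results have limits. We use sub-Gaussian covariates and Huber's score, which is more restrictive than [6] when $d$ is fixed, and we do not treat the adaptive lasso. The scale and the working correlation are fixed, and the tuning constants depend on the constants in the assumptions. We have not shown that the term $s/n$ in $\rho$ is necessary. For Gaussian covariates, the contamination terms in Theorems 1 and 2 differ by the factor $K^2\asymp\log(nd)$.

## Appendix. Proofs

Write $\eta=k/n$ and $\|Xu\|_n^2=n^{-1}\sum_i\|X_iu\|^2$, with the same notation for other families of matrices. We have $\|Z_iu\|\le M\|X_iu\|$ and $E\|X_iu\|^2\le M^2\|u\|^2$, so $\|D\|\le M^3$. We take $c_0\le1$.

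We use two standard facts [16]. The unit ball and the unit sphere of $\mathbb R^s$ have $\varepsilon$-nets with at most $(1+2/\varepsilon)^s$ points. By Bernstein's inequality, an average of $n$ independent centered variables with sub-exponential norms at most $A$ exceeds $CA(\sqrt{x/n}+x/n)$ in modulus with probability at most $2e^{-x}$.

Sort the entries of $u$ by modulus and cut them into blocks of size $s$. This writes $u$ as a sum of $s$-sparse vectors whose Euclidean norms sum to at most $\|u\|_*$. Thus bounds for seminorms and bilinear forms on $s$-sparse vectors extend to all vectors, with $\|\cdot\|_*$ in place of $\|\cdot\|$. A related mixed norm is used for response outliers in [3].

**Bounds for the clean data.** Let $\hat\Gamma_i=\operatorname{diag}\{I(|\epsilon_{ij}|\le c)\}$ and $\hat D=n^{-1}\sum_iZ_i^T\hat\Gamma_iX_i$. With probability at least $1-Ce^{-L}$, for all $u,v$ and all nonempty $I\subset\{1,\dots,n\}$,
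$$\sum_{i\in I}\|X_iu\|^2\le C\{|I|\log(en/|I|)+sL\}\|u\|_*^2,\tag{A.1}$$
$$|v^T(\hat D-D)u|\le C\sqrt{sL/n}\,\|u\|_*\|v\|_*,\tag{A.2}$$
$$\|U(\beta_0)\|_\infty\le C\sqrt{nL},\qquad\|U_S(\beta_0)\|\le C\sqrt{n(s+L)}.\tag{A.3}$$

For (A.1), fix a unit vector $u$ and a set with $|I|=J$. By (C.2) and Markov's inequality, the sum exceeds $M^2(J+x)$ with probability at most $e^{-x}$. Take $x=J\log(en/J)+J+3sL$. Apply a union bound over $J$, over the at most $(en/J)^J$ sets, and over $1/2$-nets of the $s$-sparse unit vectors, which have at most $(5d)^s\le e^{2sL}$ points in total.

For (A.2), the summands are sub-exponential and $E\hat D=D$. Apply Bernstein's inequality to the at most $(9d)^{2s}\le e^{4sL}$ pairs from $1/4$-nets.

For (A.3), the summands are centered by (C.3). Apply Bernstein's inequality to the $d$ coordinates and to a $1/2$-net of the unit sphere of $\mathbb R^S$. The same argument gives $\|U_S(\beta_0)\|\le C\sqrt{n(s+t)}$ with probability at least $1-e^{-t}$, for any $1\le t\le n$.

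**Bounds for the contamination.** We work on the event that (A.1)–(A.3) hold and that $\max|x_{ijl}|\le K$. Winsorizing then changes no clean cell. The $l$th columns of $\tilde X_i-X_i$ and $\tilde Z_i-Z_i$ have norms at most $CK$ and vanish for $i\notin O_0\cup O_l$. Hence
$$\|(\tilde X-X)u\|_n+\|(\tilde Z-Z)u\|_n\le CK\sqrt\eta\,\|u\|_1\le C\sqrt{c_0}\,\|u\|_*.\tag{A.4}$$
Together with (A.1), this gives $\|Xu\|_n+\|\tilde Xu\|_n\le C\|u\|_*$.

Put $g_i(\beta)=\psi(\tilde Y_i-\tilde X_i\beta)-\psi(Y_i-X_i\beta)$. Since $\psi$ is bounded and Lipschitz, $\|g_i(\beta)\|\le C$ and
$$\|g_i(\beta)\|\le C\,I(i\in O_0)+CK\sum_{l\ge1}I(i\in O_l)\min(1,|\beta_l|).$$
Thus $\sum_i\|g_i(\beta)\|\le CKk\tau(\beta)$. The identity $\tilde U(\beta)-U(\beta)=\sum_iZ_i^Tg_i(\beta)+\sum_i(\tilde Z_i-Z_i)^T\psi(\tilde Y_i-\tilde X_i\beta)$ now gives
$$\|\tilde U(\beta)-U(\beta)\|_\infty\le CK^2k\tau(\beta)\qquad\text{for all }\beta.\tag{A.5}$$
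Applying Cauchy–Schwarz to the first sum and using $K^2\eta s\le1$, we also get
$$n^{-1}|v^T\{\tilde U(\beta_0)-U(\beta_0)\}|\le C\sqrt{K\eta\tau}\,\|v\|_*+CK\eta\|v\|_1\le C\sqrt{K\eta\tau}\,\|v\|_*.\tag{A.6}$$
Note that $K\eta\tau\le2c_0$, because $\tau\le2s$.

**Proof of Lemma 1.** Let $r$ be the radius, to be chosen, and put $h=r^{2/3}$ and $u=\beta-\beta'$. There are diagonal matrices $G_i$ with entries in $[0,1]$ such that
$$\psi(\tilde Y_i-\tilde X_i\beta)-\psi(\tilde Y_i-\tilde X_i\beta')=-G_i\tilde X_iu.$$
We can take $G_i=\hat\Gamma_i$ unless one of the following occurs:

1. $i\in O_0\cup\bigcup_{l\in S}O_l$;
2. $\big||\epsilon_{ij}|-c\big|\le h$ for some $j$;
3. $\|\tilde X_i(\beta-\beta_0)\|>h$ or $\|\tilde X_i(\beta'-\beta_0)\|>h$.

Indeed, in the remaining case both residuals lie on the same linear piece of $\psi$ as $\epsilon_{ij}$.

The first case covers at most $2c_0n$ subjects. By (C.3) and Hoeffding's inequality, the second covers at most $(4mMh+\sqrt{c_0})n$ subjects, with probability at least $1-e^{-L}$. The third covers at most $Cnr^2/h^2$ subjects, by Markov's inequality for $\|\cdot\|_n$. So the exceptional set $I$ has $|I|\le\theta n$, where $\theta=C(r^{2/3}+\sqrt{c_0})$. We take $r$ and $c_0$ small enough that $\theta\le1$.

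We have $-n^{-1}v^T\{\tilde U(\beta)-\tilde U(\beta')\}=n^{-1}\sum_i(\tilde Z_iv)^TG_i\tilde X_iu$. Make three replacements in turn, measuring each error in units of $\|u\|_*\|v\|_*$.

- Replacing $\tilde Z_i,\tilde X_i$ by $Z_i,X_i$ costs $C\sqrt{c_0}$, by (A.4).
- Replacing $G_i$ by $\hat\Gamma_i$ costs $C\{\theta\log(e/\theta)+c_0\}$, by Cauchy–Schwarz and (A.1) on $I$.
- Replacing $\hat D$ by $D$ costs $C\sqrt{c_0}$, by (A.2).

The total is at most $\delta$ when $r$ and $c_0$ are small enough. □

Define the clean remainder $R(\Delta)=n^{-1}\{U(\beta_0+\Delta)-U(\beta_0)\}+D\Delta$.

**Lemma 2.** *Assume (C.1)–(C.3). Let $w$ be a nonrandom unit vector, $r>0$, $t\ge1$ and $s+t\le3n$. With probability at least $1-e^{-t}$,*
$$\sup\{|w^TR(\Delta)|:\Delta\in\mathbb R^S,\ \|\Delta\|\le r\}\le C\{r^2+(s+t)/n\}.$$

**Proof.** By (C.3), the function $x\mapsto E\{\psi(\epsilon_{ij}-x)\mid X_i\}$ has a $2M$-Lipschitz derivative, equal to $-(\Gamma_i)_{jj}$ at zero. Hence
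$$|Ew^TR(\Delta)|\le Cn^{-1}\sum_iE\|X_iw\|\|X_i\Delta\|^2\le Cr^2.$$

Let $G(\Delta)=w^T\{R(\Delta)-ER(\Delta)\}$, a continuous process with $G(0)=0$. The increment $G(\Delta)-G(\Delta')$ is an average of centered versions of variables bounded by $M\|X_iw\|\|X_i(\Delta-\Delta')\|$. These have sub-exponential norms at most $C\|\Delta-\Delta'\|$.

Take $r2^{-\nu}$-nets of the ball for $\nu\ge0$, starting with $\{0\}$. There are at most $e^{4\nu s}$ pairs from nets $\nu$ and $\nu-1$. Apply Bernstein's inequality with $x=4\nu s+2\nu+t$ to the pairs at distance at most $3r2^{-\nu}$. The total failure probability is at most $e^{-t}$. Summing along chains gives $\sup|G|\le Cr\sqrt{(s+t)/n}$, which suffices. □

**Proof of Theorem 1.** Put $A_N=1+\sqrt{N+1}$, so that $\|u\|_*\le A_N\|u\|$ for $(N+1)s$-sparse $u$. Put $\kappa_0=\kappa^2/M^4$. Apply Lemma 1 with $\delta=\min\{\kappa/(8A_N^2),\kappa_0/72\}$, and set $r_0=r_\delta/A_N$. Suppose $\beta$ is $Ns$-sparse, $\beta'$ is supported in $S$, and both are within Euclidean distance $r_0$ of $\beta_0$. Then
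$$n^{-1}(\beta-\beta')^T\{\tilde U(\beta)-\tilde U(\beta')\}\le-\tfrac78\kappa\|\beta-\beta'\|^2.\tag{A.7}$$

*Part (a).* By (A.3) and (A.6), $\|\tilde U_S(\beta_0)\|/n\le C\sqrt{c_0}$. For small $c_0$, (A.7) then gives $\Delta^T\tilde U(\beta_0+\Delta)<0$ on the sphere of radius $r_0$ in $\mathbb R^S$. By Brouwer's theorem, there is $\hat\beta=\beta_0+\hat\Delta$, with $\hat\Delta$ in the corresponding ball, such that $\tilde U_S(\hat\beta)=0$. By (A.7), it is unique in that ball and
$$\|\hat\Delta\|\le\frac{2\|\tilde U_S(\beta_0)\|}{\kappa n}\le C\Big\{\sqrt{(s+L)/n}+\sqrt{K\eta\tau}\Big\}.\tag{A.8}$$

Apply Lemma 2 with this nonrandom radius, with $t=2L$ and with $w=e_1,\dots,e_d$. Outside an event of probability $e^{-L}$, we obtain $\|R(\hat\Delta)\|_\infty\le C\rho$. Now
$$n^{-1}\tilde U(\hat\beta)+D\hat\Delta=n^{-1}U(\beta_0)+R(\hat\Delta)+n^{-1}\{\tilde U(\hat\beta)-U(\hat\beta)\}.\tag{A.9}$$
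Since $\tau(\hat\beta)\le\tau+s\|\hat\Delta\|_\infty$, (A.3) and (A.5) bound the right side in $\ell_\infty$ by $C\rho+Cc_0\|\hat\Delta\|_\infty$.

The rows in $S$ and (C.4) give $\|\hat\Delta\|_\infty\le M(C\rho+Cc_0\|\hat\Delta\|_\infty)$. Hence $\|\hat\Delta\|_\infty\le C\rho$ for small $c_0$. The rows in $S^c$ then give $\|\tilde U_{S^c}(\hat\beta)\|_\infty\le Cn\rho$. For $C_1\ge1$ large enough,
$$\|\hat\Delta\|_\infty\le\lambda/4,\qquad\min_{l\in S}|\hat\beta_l|>a\lambda,\qquad\|\tilde U(\hat\beta)\|_\infty\le n\lambda/4.\tag{A.10}$$
By (C.5), $\hat\beta$ satisfies (2.3), and its support is $S$.

*Part (b).* Put $u=\beta-\hat\beta$ and $\pi_l=n^{-1}u_l\{\tilde U_l(\beta)-\tilde U_l(\hat\beta)\}$. Suppose first that $\|\beta-\beta_0\|_\infty\le\lambda/2$. For $l\in S$ we have $|\beta_l|\ge a\lambda$, so $\pi_l=0$. For $l\notin S$, (C.5) and (A.10) give $\pi_l\ge|\beta_l|(\lambda/2-\lambda/4)\ge0$.

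Suppose instead that $q_\lambda(t)+\kappa t/2$ is nondecreasing. Then (2.3), applied to both solutions, gives $\pi_l\ge-\kappa u_l^2/2$. In either case (A.7) forces $u=0$.

*Part (c).* We have $\|U_S(\beta_0)\|=O_p(\sqrt{ns})$. The first inequality in (A.8) and (A.5) therefore give $\|\hat\Delta\|=O_p(\sqrt{s/n}+\sqrt s\,K^2\eta\tau)$, which proves the first claim. Using (A.6) instead gives $\|\hat\Delta\|=O_p(\sqrt{s/n}+\sqrt{K\eta\tau})$.

Let $w_S=D_{SS}^{-T}v_S$ and $w_{S^c}=0$. Then $M^{-3}\le\|w\|\le1/\kappa$ and $\|w\|_1\le M\|v\|_1$. Lemma 2 yields $w^TR(\hat\Delta)=O_p(s/n+K\eta\tau)$. Also $|\hat\beta_l|\le2|\beta_{0l}|$ for all $l$, so $\tau(\hat\beta)\le2\tau$. Multiplying (A.9) by $w^T$ and using (A.5),
$$v^T\hat\Delta=n^{-1}w^TU(\beta_0)+O_p\big(s/n+K^2\eta\tau\|v\|_1\big).$$
The remainder is $o_p(n^{-1/2})$. The $n$ summands of $w^TU(\beta_0)$ are independent and centered, with bounded third absolute moments. Their total variance is $n\varsigma^2\ge n\kappa M^{-6}$. Lyapunov's theorem completes the proof. □

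**Proof of Theorem 3.** Let $U^0$, $\tilde U^0$ and $D^0$ be the versions of $U$, $\tilde U$ and $D$ with all weights and working matrices equal to the identity. By Cauchy–Schwarz and $\Gamma_i^2\preceq\Gamma_i$,
$$\kappa\|u\|^2\le u^TDu\le M^2\|u\|(u^TD^0u)^{1/2},$$
so $D^0\succeq\kappa_0I$. Lemma 1, (A.3) and (A.6) apply to these versions as well, with the same $r_\delta$. Take $\lambda_*=\kappa_0r_0/100$. For small $c_0$, we then have $|u^T\tilde U^0(\beta_0)|/n\le C\sqrt{c_0}\|u\|_*\le\lambda_*\|u\|_*/2$ for all $u$.

*The pilot.* Let $u=\theta(\beta^\dagger-\beta_0)$, where $\theta\in(0,1]$ is the largest value for which $\|u\|_*\le r_\delta$. By convexity, the objective in (3.1) is no larger at $\beta_0+u$ than at $\beta_0$. Moreover,
$$\|\beta_0+u\|_1-\|\beta_0\|_1\ge\|u\|_1-2\sqrt s\|u\|=\sqrt s(\|u\|_*-3\|u\|).$$
Therefore
$$Q+\tfrac12\lambda_*\|u\|_*\le3\lambda_*\|u\|,\qquad Q=\frac1n\int_0^1u^T\{\tilde U^0(\beta_0)-\tilde U^0(\beta_0+tu)\}\,dt.$$
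Convexity gives $Q\ge0$, so $\|u\|_*\le6\|u\|$. Lemma 1 then gives $Q\ge(\kappa_0-36\delta)\|u\|^2/2\ge\kappa_0\|u\|^2/4$. Hence $\|u\|\le12\lambda_*/\kappa_0=0.12r_0$ and $\|u\|_*<r_\delta$, so $\theta=1$.

For small $c_0$, (A.8) gives $\|\hat\Delta\|\le0.1r_0$. Since $H(\beta^\dagger)$ is a best $Ns$-sparse approximation, $\|\beta^{(0)}-\hat\beta\|\le2\|\beta^\dagger-\hat\beta\|\le0.44r_0$.

*The iteration.* Suppose that $u=\beta^{(t)}-\hat\beta$ has $\|u\|\le0.44r_0$. Put $z=\beta^{(t)}+\gamma\tilde U(\beta^{(t)})/n$ and $\hat z=\hat\beta+\gamma\tilde U(\hat\beta)/n$. By (A.10), $\Theta(\hat z)=\hat\beta$.

We have $\gamma\kappa\le1$ and $\|I-\gamma D\|^2\le1-2\gamma\kappa+\gamma^2M^6=1-\gamma\kappa$. By Lemma 1, for every index set $J$ with $|J|\le(N+1)s$,
$$\|(z-\hat z)_J\|\le(1-\gamma\kappa/2+\gamma\delta A_N^2)\|u\|\le(1-3\gamma\kappa/8)\|u\|.\tag{A.11}$$
The scalar map $\Theta$ has Lipschitz constant at most $(1-\gamma\kappa/4)^{-1}$. So $\zeta=\Theta(z)$ satisfies $\|(\zeta-\hat\beta)_J\|\le(1-\gamma\kappa/8)\|u\|$.

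Let $\mathcal T$ be the set retained by $H$. Then $\beta^{(t+1)}-\hat\beta=(\zeta-\hat\beta)_{\mathcal T\cup S}-\zeta_{S\setminus\mathcal T}$. If $S\setminus\mathcal T$ is nonempty, then $|\mathcal T\setminus S|\ge(N-1)s$, and so
$$\|\zeta_{S\setminus\mathcal T}\|^2\le\frac{\|\zeta_{\mathcal T\setminus S}\|^2}{N-1}=\frac{\|(\zeta-\hat\beta)_{\mathcal T\setminus S}\|^2}{N-1}.$$
Thus $\|\beta^{(t+1)}-\hat\beta\|\le(1+\gamma\kappa/16)(1-\gamma\kappa/8)\|u\|\le(1-\gamma\kappa/16)\|u\|$, and the first claim follows by induction.

Since $\lambda\ge n^{-1/2}$, we have $\|u\|\le\gamma\lambda/2$ after $C\log n$ steps. Then (A.10) and (A.11) give $|z_l|<\gamma\lambda$ for $l\notin S$, so these coordinates of $\beta^{(t+1)}$ vanish. For $l\in S$, we have $|\beta_l^{(t+1)}|\ge a\lambda-\gamma\lambda/2>0$. □

The proof of Theorem 2 changes one variable at a time, as does the hybrid argument of [4]. Coupling each subject separately would control only the expected number of changes. The next lemma keeps within the budget with certainty, which is what small $k$ requires.

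**Lemma 3.** *Let $p_t(z,z')$, $t\in\mathbb R$, be probability densities, twice continuously differentiable in $t$, under which the marginal law of $z'$ does not depend on $t$. Suppose $\int\dot p_t^2/p_t\le A^2$ and $\int|\ddot p_t|\le A^2$ for all $t$, and let $0<t\le1/(nA)$. Then there is a Markov kernel on samples of size $n$ that changes only the $z$-component of at most one observation, and maps $p_0^{\otimes n}$ to a law within total variation distance $5nA^2t^2$ of $p_t^{\otimes n}$.*

**Proof.** Since $p_t\ge0$, its derivative $\dot p_t$ vanishes wherever $p_t$ does. Also $p_t-p_0-t\dot p_0=O(t^2)$ in $L^1$, so $\int\dot p_0(z,z')\,dz=0$ for almost every $z'$. Put $g=\dot p_0/p_0$, and set $g=0$ where $p_0=0$ or $z'$ is exceptional.

Let $\pi_i=t\,g_-(z_i,z_i')$ and $\Pi=\sum_i\pi_i$. If $\Pi>1$, do nothing. Otherwise select observation $i$ with probability $\pi_i$, and none with probability $1-\Pi$. Redraw the selected $z_i$ from the density proportional to $\dot p_0(\cdot,z_i')_+$.

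Using the second rule even when $\Pi>1$ defines a signed kernel. It removes the mass $t(\dot p_0)_-$ and adds the mass $t(\dot p_0)_+$ in each factor. It therefore maps $p_0^{\otimes n}$ exactly to
$$p_0^{\otimes n}+t\,\partial_tp_t^{\otimes n}\big|_{t=0}.\tag{A.12}$$
The images of the two kernels differ in $L^1$ by at most $2E\{\Pi\,I(\Pi>1)\}$. Now $E\Pi\le ntA/2\le1/2$, so $\Pi\le4(\Pi-E\Pi)^2$ on $\{\Pi>1\}$. The difference is thus at most $8\operatorname{Var}\Pi\le8nA^2t^2$.

Finally, let $g_i$ denote the independent centered scores at any parameter value. Then
$$\|\partial_t^2p_t^{\otimes n}\|_1\le nA^2+E\Big|\sum_{i\ne i'}g_ig_{i'}\Big|\le(1+\sqrt2)nA^2.$$
By Taylor's formula, (A.12) is within $2nA^2t^2$ of $p_t^{\otimes n}$ in $L^1$. Add the two errors and divide by two. □

**Proof of Theorem 2.** Let $\Xi\sim F$, with columns $\xi_1,\dots,\xi_d$. For $\alpha_0\in\mathbb R$ and $\alpha\in\mathbb R^d$ with $\alpha_l=0$, put
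$$X=\Xi-\xi_l\alpha^T,\qquad Y=\Xi\beta+\alpha_0\xi_l+\epsilon.$$
Then $Y=X\{\beta+(\alpha_0+\alpha^T\beta)e_l\}+\epsilon$. The joint density is
$$p(x,y)=F(x+x_l\alpha^T)\,\varphi\{y-x\beta-(\alpha_0+\alpha^T\beta)x_l\}.$$
Changing $\alpha_{l'}$ leaves unchanged the joint law of $Y$ and all columns other than the $l'$th. Changing $\alpha_0$ leaves the law of $X$ unchanged.

For $l'\ne l$, the first two derivatives in $\alpha_{l'}$ are
$$\partial p=(x_l^T\nabla_{l'}F)\varphi-\beta_{l'}F\,x_l^T\nabla\varphi,$$
$$\partial^2p=(x_l^T\nabla_{l'}^2F\,x_l)\varphi-2\beta_{l'}(x_l^T\nabla_{l'}F)(x_l^T\nabla\varphi)+\beta_{l'}^2F\,x_l^T\nabla^2\varphi\,x_l.$$
Change variables to $(\Xi,\epsilon)$, which has Jacobian one. By (C.7) and Cauchy–Schwarz, $\int(\partial p)^2/p$ and $\int|\partial^2p|$ are at most $A^2(1+|\beta_{l'}|)^2$, where $A$ depends only on $M$. The corresponding bounds for $\alpha_0$ are $A^2$. All these bounds hold at every $(\alpha_0,\alpha)$.

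Start from $(\alpha_0,\alpha)=0$. Increase $\alpha_0$ in $k$ steps of size $h/n$. Then, for each $l'\ne l$ in the support of $\beta$, move $\alpha_{l'}$ in $k$ steps of size $(h/n)\operatorname{sgn}(\beta_{l'})/(1+|\beta_{l'}|)$. At the end,
$$\alpha_0+\alpha^T\beta=h\eta\Big(1+\sum_{l'\ne l}\frac{|\beta_{l'}|}{1+|\beta_{l'}|}\Big)\ge\frac{h\eta\tau(\beta)}2.$$
Choose $h$ so that the left side equals $b$. Then $h\eta\le2b/\tau(\beta)$, $h\le2c_1$, and $\|\alpha\|_1\le sh\eta\le2sb/\tau(\beta)$.

If $2c_1A\le1$, Lemma 3 applies to each step with $t=h/n$. The composition of these kernels changes at most $k$ cells of each variable. There are at most $2ks$ steps, and Markov kernels do not increase total variation. The final distance is therefore at most $10A^2h^2\eta s\le40A^2c_1sb/\tau(\beta)$. Take $c_1\le1/(40A^2)$. □

**Proof of the Corollary.** The reference model satisfies (C.7), because $f$ is twice continuously differentiable and $f'^2/f$ is bounded. Its perturbations with $\|\alpha\|_1\le1/4$ have entries in $[-1,1]$ and satisfy (C.2) by Hoeffding's inequality. Their rows are independent and centered, with covariance a fixed multiple of $\Sigma=(I-\alpha e_l^T)(I-e_l\alpha^T)$, and $\|\Sigma-I\|_\infty\le9/16$. Both $D$ and $B$ are fixed positive multiples of $\Sigma$. So (C.4) and the bound on $B_{SS}$ hold with fixed constants for every $S$.

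*Part (i).* Suppose $k\tau(\beta_n)=o(\sqrt n)$. Under either alternative hypothesis, $s=o(\sqrt n)$. Since $\tau(\beta_n)\gtrsim s/\sqrt n$, we also have $ks=o(n)$. Thus (C.6) holds and $\rho\sim\sqrt{L/n}$. Theorems 1 and 3 apply with $\lambda=2C_1\sqrt{L/n}$ when $C_2$ is large enough.

Otherwise, $k\tau(\beta_n)\ge\varepsilon\sqrt n$ along a subsequence, for some $\varepsilon\in(0,1]$. Put $b=c_1\varepsilon/\sqrt n$. The signal condition and $L\to\infty$ give $sb/\tau(\beta_n)\to0$. Theorem 2, applied to the reference model, gives two admissible sequences with coefficients $\beta_n$ and $\beta_n+be_l$, whose observed laws have total variation distance tending to zero.

Suppose $\check\beta_l$ had the stated limit under both. Under the first, $P(\check\beta_l\le\beta_{nl})\to1/2$. Under the second, this probability is at most $\Phi(-c_1\varepsilon/\sup_n\varsigma_n)+o(1)$, where $\Phi$ is the standard normal distribution function. This is a contradiction.

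*Part (ii).* The upper bound follows from Theorem 3 with $\lambda=C_1(\sqrt{L/n}+s/n+kT/n)$. For the lower bound there are two cases.

Suppose $b\le2c_2kT/n$. Let $\beta$ have $T-2$ entries equal to one and the others zero, so that $\tau(\beta)=T-1$. Choose $l$ with $\beta_l=0$. If $4c_2\le c_1$, then $b\le c_1\eta\tau(\beta)\le c_1$. Theorem 2 applies with $\max(1,T-2)$ in place of $s$. It gives two admissible models with different supports whose observed laws are within total variation distance $1/8$. One of the two error probabilities is at least $7/16$.

Otherwise $b\le2c_2\sqrt{\log d/n}$. Use the clean reference model with coefficients $be_1,\dots,be_d$. For small $c_2$, the pairwise Kullback–Leibler divergences are at most $Cnb^2\le(\log d)/4$. Fano's inequality [5] bounds the worst-case error below by $1-1/4-\log2/\log d\ge1/4$. □

The truncation estimate in the proof of Theorem 3 is a standard device; see [10, 12].
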